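\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hG}{\hat{\mathcal{G}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A topological barrier to learning solution operators\\ on varying domains via MIONet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Jin and Tang learn the Poisson solution operator on a metric space of planar regions by deforming each region onto the unit disc and applying a MIONet. We ask how much a better deformation can gain, and find a topological limit. We consider analytic source terms and Dirichlet data, the worst-case uniform error, and orientation-preserving deformations that depend continuously on the region. For regions without rotational symmetry, we show that this continuity follows from that of the transformed solution operator. On a compact family of convex $m$-gons whose vertices cannot be labelled continuously, the best rate for a MIONet with $p$ terms, over all uniformly Lipschitz deformations onto the disc, is $p^{-3/2}$ up to logarithms. The radial map of Xiao, Jin and Tang attains it. For H\"older exponent $1/\kappa$ the optimal exponent is $\kappa+1/2$. An algebraic lower bound persists for zero Dirichlet data if the deformations are uniformly bi-H\"older. For each integer $s\ge1$ we then construct a loop of $C^s$ polar regions on which every continuous family of homeomorphisms, with no regularity assumed, has error at least $p^{-4s}$ for large $p$. In both cases the family is a union of two closed parts, on each of which a separate MIONet converges exponentially in a power of $p$.
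\end{abstract}

\section{Introduction}

Neural operators approximate the mapping from the data of a PDE to its solution. DeepONet \cite{deeponet} writes the solution as a combination of $p$ trunk functions, with coefficients computed by a branch net. MIONet \cite{mionet} handles several inputs by multiplying several branch nets. Since the trunk functions live on a fixed set, problems on varying domains are often moved to a reference domain first. Geo-FNO \cite{geofno} and DIMON \cite{dimon} use diffeomorphisms for this purpose.

Xiao, Jin and Tang \cite{xjt} treat the region itself as an input. They make the polar regions into a metric space, map each region radially onto the unit disc, and prove an approximation theorem for MIONet on metric spaces. Their deformations need only be homeomorphisms, and their regions carry no parametrization or landmarks. Their first experiment uses one network for convex quadrilaterals, pentagons and hexagons. The later framework \cite{xjt2} admits general deformations that depend continuously on the region, in the $L^2$ sense. These approximation theorems give no rate, and they leave open how much is lost by choosing the radial map.

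Existing results suggest that a great deal could be gained. On a fixed polygon with analytic data, neural operators converge exponentially in a power of their size \cite{ms}. Harbrecht and Schwab \cite{hs} obtain rates for shapes parametrized by a cube, with the parameter as the input. In model reduction, a discontinuity moving in a prescribed way makes the Kolmogorov widths decay slowly \cite{or}, and registration \cite{taddei} seeks a deformation that holds such features still. Lower bounds caused by a linear trunk appear in \cite{lmk}, and lower bounds for nonlinear reduced models of transport in \cite{rw}. We know of no lower bound for elliptic problems that covers every continuous choice of deformation.

We show that the features cannot always be held still. A loop of regions may return to its starting region with the features of the boundary permuted. Every continuous deformation must then drag these features along the reference circle, and we measure the rank that this costs. The closest earlier idea is due to Dym, Lawrence and Siegel \cite{dls}. They prove by topological arguments that continuous canonicalizations do not exist for several group actions, and they restore continuity by weighted averaging. In our setting continuous deformations do exist, and the obstruction appears in the convergence rate.

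All our rates concern analytic data, the worst-case uniform error and orientation-preserving deformations. They count the number $p$ of terms. Our contributions are the following.
\begin{itemize}
\item For regions without rotational symmetry, continuity of the transformed solution operator forces the deformation to depend continuously on the region (Theorem \ref{thm:cont}).
\item On a compact family of convex $m$-gons with no continuous labelling of the vertices, the optimal rate over continuous families of uniformly $1/\kappa$-H\"older maps onto the disc is $p^{-\kappa-1/2}$, up to logarithms. For $\kappa=1$ the radial map is optimal. For zero Dirichlet data and uniformly bi-H\"older maps, the rate is still at best algebraic (Theorems \ref{thm:lower} and \ref{thm:upper}).
\item There is a loop of $C^s$ polar regions on which no continuous family of homeomorphisms gives an error below $p^{-4s}$ for large $p$, when the Dirichlet data are allowed to vary (Theorem \ref{thm:smooth}).
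\item In both cases two networks, each serving one part of the family, achieve the error $O(\exp(-cp^{\gamma}))$, with $\gamma=1/8$ and $\gamma=1/2$ respectively.
\end{itemize}
The constants in these lower bounds are uniform over the admitted deformations. The bounds therefore also cover deformations that are trained together with the network.

Section \ref{sec:setup} defines the approximation problem. Section \ref{sec:theory} treats continuity, a rank estimate and the method with two networks. Section \ref{sec:rates} establishes the rates for polygons and for regions with smooth boundary, and Section \ref{sec:concl} concludes. The upper bounds for polygons are proved in Appendix \ref{app}.

\section{Problem setup}\label{sec:setup}

We identify $\R^2$ with $\mathbb{C}$ and write $B$ for the closed unit disc. Following \cite{xjt}, a \emph{polar region} $\Omega$ is bounded by the graph of a positive Lipschitz function $b_\Omega$ in polar coordinates about its centroid $c_\Omega$. The metric is
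\[
d_U(\Omega,\Omega')=|c_\Omega-c_{\Omega'}|+\norm{b_\Omega-b_{\Omega'}}_\infty .
\]
Throughout, $K$ is a compact set of polar regions contained in $B$. For $\Omega\in K$ we consider
\begin{equation}\label{eq:pde}
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega .
\end{cases}
\end{equation}
For continuous data there is a unique distributional solution $u\in C(\overline\Omega)$, and
\begin{equation}\label{eq:max}
\norm{u}_{C(\overline\Omega)}\le\norm{f}_{C(\overline\Omega)}+\norm{g}_{C(\partial\Omega)} .
\end{equation}

\begin{definition}
A \textbf{deformation system} $\Phi$ on $K$ assigns to each $\Omega\in K$ an orientation-preserving homeomorphism $\Phi_\Omega:B\to\overline\Omega$, with inverse $\alpha_\Omega$. The system is \textbf{continuous} if $\Omega\mapsto\Phi_\Omega$ is continuous from $K$ to $C(B,\R^2)$.
\end{definition}

The \emph{radial system} of \cite{xjt} is $\Phi_\Omega(\rho e^{\ii\xi})=c_\Omega+\rho\, b_\Omega(\xi)e^{\ii\xi}$, and it is continuous. We will sometimes assume, for fixed $\kappa,\Lambda\ge1$ and all $\Omega\in K$, one or both of the conditions
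\begin{align}
|\alpha_\Omega(x)-\alpha_\Omega(x')|&\le\Lambda|x-x'|^{1/\kappa},\label{eq:Ha}\\
|\Phi_\Omega(y)-\Phi_\Omega(y')|&\le\Lambda|y-y'|^{1/\kappa}.\label{eq:Hb}
\end{align}
The operator to be learned is
\[
\hG:K\times C(B)\times C(\partial B)\to C(B),\qquad
\hG(\Omega,f\circ\Phi_\Omega,g\circ\Phi_\Omega)=u\circ\Phi_\Omega .
\]
A \emph{MIONet of rank $p$} is a mapping
\begin{equation}\label{eq:mio}
\mathcal M(\Omega,F,G)=\sum_{j=1}^p c_j(\Omega)\,\ell_j(F,G)\,t_j ,
\end{equation}
where $c_j\in C(K)$, $t_j\in C(B)$, and the $\ell_j$ are bounded linear functionals. As in \cite{xjt}, the branch for $(F,G)$ is linear.

Let $H$ be the Hilbert space of real power series $f=\sum_\nu a_\nu x_1^{\nu_1}x_2^{\nu_2}$ with $\norm{f}_H^2=\sum_\nu4^{|\nu|}a_\nu^2<\infty$. It contains all real entire functions of two variables. If $\norm f_H\le1$ and $f_D$ is the Taylor polynomial of degree $D$, then the Cauchy--Schwarz inequality and Cauchy's estimates give
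\begin{equation}\label{eq:taylor}
\norm{f-f_D}_{C(B)}\le C2^{-D/2},\qquad\norm{\partial^\nu f}_{C(B)}\le C^{|\nu|+1}|\nu|! .
\end{equation}
The data $(f,g)$ range over the unit ball $\mathcal A$ of $H\times H$. With $u$ the solution of \eqref{eq:pde}, we define
\begin{align*}
E_p(K,\Phi)&=\inf_{\mathcal M\text{ of rank }p}\ \sup_{\Omega\in K,\,(f,g)\in\mathcal A}
\norm{u\circ\Phi_\Omega-\mathcal M(\Omega,f\circ\Phi_\Omega,g\circ\Phi_\Omega)}_{C(B)},\\
d_p(K,\Phi)&=\inf_{V\subset C(B),\ \dim V\le p}\ \sup_{\Omega\in K,\,(f,g)\in\mathcal A}\dist(u\circ\Phi_\Omega,V).
\end{align*}
Let $d_p^0$ be the second quantity with the restriction $g=0$. Then $d_p^0\le d_p\le E_p$. We prove upper bounds for $E_p$ and lower bounds for $d_p$ or $d_p^0$. The lower bounds thus apply to every model with $p$ trunk functions on the disc, whatever its branch nets are. The letters $c,C$ denote positive constants that may change from line to line.

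\section{Theory and method}\label{sec:theory}

\subsection{Continuity of the deformation}

The approximation theorem of \cite{xjt} requires a continuous operator. To apply it to $\hG$ on arbitrary compact sets of inputs, one needs $\hG(\cdot,F,G)$ to be continuous for every $(F,G)$. We first show what this asks of the deformation.

\begin{theorem}[continuity]\label{thm:cont}
Suppose that no region in $K$ is invariant under a nontrivial rotation. Let $\Phi$ be a deformation system such that $\hG(\cdot,F,G):K\to C(B)$ is continuous for every $(F,G)$. Then $\Phi$ is continuous.
\end{theorem}

\begin{proof}
Let $\Omega_n\to\Omega$ and $T_n=\Phi_\Omega\circ\alpha_{\Omega_n}:\overline{\Omega}_n\to\overline\Omega$. It suffices to show that $\sup|T_n-\mathrm{id}|\to0$ along a subsequence.

Let $P$ be one of the functions $z$, $z^2$, $|z|^2$ of the complex variable $z$, so that $\Delta P$ is constant. Let $P_n$ solve $\Delta P_n=\Delta P$ in $\Omega_n$ with boundary values $P\circ T_n$. The hypothesis, applied to the real and imaginary parts of $(F,G)=(-\Delta P,P\circ\Phi_\Omega)$, gives
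\begin{equation}\label{eq:Pn}
\norm{P_n-P\circ T_n}_{C(\overline\Omega_n)}\to0 .
\end{equation}
For $P=z$ write $h_n=P_n$. These harmonic functions are uniformly bounded. Along a subsequence, $h_n$ and $T_n$ therefore converge locally uniformly in $\Omega$ to a harmonic map $T$. The other two choices of $P$ give $\Delta(T^2)=0$ and $\Delta|T|^2=4$, that is,
\[
T_zT_{\bar z}=0,\qquad|T_z|^2+|T_{\bar z}|^2=1 .
\]
The functions $T_z$ and $\overline{T_{\bar z}}$ are holomorphic, so one vanishes and the other is a constant of modulus one. Thus $T$ is an isometry. It preserves orientation, since the local degree is stable under uniform limits. It maps the compact set $\overline\Omega$ into itself, hence onto itself. By assumption, $T=\mathrm{id}$.

It remains to reach the boundary. Let $\varphi_n:B\to\overline\Omega_n$ and $\varphi:B\to\overline\Omega$ be the Riemann maps with value $c_\Omega$ and positive derivative at $0$. The boundary curves have uniformly convergent parametrizations, so $\varphi_n\to\varphi$ uniformly on $B$ by Rad\'o's theorem \cite[Theorem 2.11]{pom}. Write
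\[
T_n(\varphi_n(e^{\ii\xi}))=\varphi(e^{\ii\beta_n(\xi)}),
\]
where $\beta_n$ is increasing, $\beta_n(\xi)-\xi$ is $2\pi$-periodic and $\beta_n(0)\in[0,2\pi)$. By Helly's theorem we may assume that $\beta_n\to\beta$ pointwise. The Poisson integral of $\varphi(e^{\ii\beta_n})$ is $h_n\circ\varphi_n$, which tends to $\varphi$ in the open disc. Hence $\beta(\xi)-\xi\in2\pi\Z$ for almost every $\xi$. On this set $\beta(\xi)-\xi$ cannot decrease, because $\beta$ is monotone. Being periodic, it is constant. Monotonicity now makes the convergence of $\beta_n$ uniform. By the maximum principle, $h_n\circ\varphi_n\to\varphi$ uniformly on $B$. Together with \eqref{eq:Pn}, this shows that $T_n\circ\varphi_n-\varphi_n\to0$ uniformly.
\end{proof}

\subsection{Rank of triangular matrices}

Our lower bounds sample the transformed solutions so as to produce a nearly triangular matrix. We have little control of its nonzero triangle, so we use only the determinant. The passage from singular values to approximate rank is standard in the study of matrix rigidity \cite{lokam}. Distances between matrices are always measured by the largest modulus of an entry.

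\begin{lemma}\label{lem:tri}
Let $p$ exceed a suitable absolute constant, and put $n=\lceil4p\log p\rceil$. Let $A$ be a complex triangular $n\times n$ matrix with $|A_{ii}|\ge\mu>0$ and $|A_{ij}|\le\mu n^a$. Then every matrix of rank at most $p$ has distance at least $e^{-2a-2}\mu\sqrt p/n$ from $A$.
\end{lemma}

\begin{proof}
Assume $\mu=1$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values. We have $\sigma_1\le n^{a+1}$, $2p\log n\le n$ and $2p\le n/2$. Therefore
\[
1\le|\det A|\le\sigma_1^{2p}\sigma_{2p}^{n-2p}\le e^{(a+1)n}\sigma_{2p}^{n-2p},
\]
and so $\sigma_{2p}\ge e^{-2a-2}$. If a matrix of rank at most $p$ has distance $\epsilon$ from $A$, the Eckart--Young theorem gives $n^2\epsilon^2\ge\sum_{i>p}\sigma_i^2\ge p\,\sigma_{2p}^2$.
\end{proof}

\subsection{Method}\label{sec:method}

Let $K$ be a compact set of convex $m$-gons, each with exactly $m$ vertices. Convergence in $d_U$ implies Hausdorff convergence, so the vertices vary continuously near each member of $K$. By compactness, the side lengths and the inradii are bounded below, and the angles stay away from $0$ and $\pi$.

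\begin{definition}
The set $K$ is \textbf{labellable} if some continuous mapping $K\to\R^2$ assigns to every polygon one of its vertices.
\end{definition}

For example, let $P$ be a regular $m$-gon inscribed in $\partial B$ and let $M=\operatorname{diag}(1/2,1/4)$. The loop $\{M(e^{\ii\tau}P):0\le\tau\le2\pi/m\}$ carries each vertex to the next one. No set containing this loop is labellable. For $m=5$ the polygons in the loop have no rotational symmetry, since a regular pentagon cannot be inscribed in a noncircular ellipse. Theorem \ref{thm:cont} then applies to the loop.

\begin{lemma}\label{lem:two}
Every compact set $K$ of convex $m$-gons is the union of two labellable compact sets.
\end{lemma}

\begin{proof}
List the polar angles of the vertices of $\Omega$ as an increasing sequence $(\xi_j)_{j\in\Z}$ with $\xi_{j+m}=\xi_j+2\pi$. The number $\zeta(\Omega)=\exp(\ii(\xi_1+\dots+\xi_m))$ is independent of the indexing and is continuous in $\Omega$. On each of the sets $K_\pm=\{\Omega\in K:\pm\operatorname{Re}\zeta(\Omega)\ge-1/2\}$ it has a continuous argument $\vartheta$. Exactly one block of $m$ consecutive angles has sum $\vartheta(\Omega)$. The first vertex of this block depends continuously on $\Omega\in K_\pm$.
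\end{proof}

This gives the following method. On each of $K_+$ and $K_-$, deform the polygons so that their vertices go to the $m$th roots of unity, and use one MIONet. For a new polygon, evaluate the applicable networks and map their outputs back to the polygon. On the overlap, average the predictions with a partition of unity in $\operatorname{Re}\zeta$. The result depends continuously on the polygon, and its error is at most the larger of the two errors. The averaging takes place on the polygon, so the prediction is not of the form \eqref{eq:mio} for a single deformation system.

\section{Convergence rates}\label{sec:rates}

\subsection{Polygonal regions}

\begin{theorem}[lower bounds]\label{thm:lower}
Let $K$ be a compact set of convex $m$-gons that is not labellable. Let $\Phi$ be a continuous system satisfying \eqref{eq:Ha}, and let $p\ge2$.
\begin{enumerate}
\item[(a)] We have $d_p(K,\Phi)\ge c\,p^{-\kappa-1/2}(\log p)^{-\kappa-1}$.
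\item[(b)] If \eqref{eq:Hb} also holds, then $d_p^0(K,\Phi)\ge c\,p^{-a}$, where $a$ depends only on $\kappa$. For $\kappa=1$ one can take $a=6$.
\end{enumerate}
The constant $c$ depends only on $K$, $\kappa$ and $\Lambda$.
\end{theorem}

\begin{proof}
We first claim that for every $y\in\partial B$ there is an $\Omega\in K$ such that $\Phi_\Omega(y)$ is a vertex. The preimages of the vertices vary continuously. Indeed, if $\Omega_n\to\Omega$ and $v_n\to v$, then $\Phi_\Omega$ maps every limit point of $\alpha_{\Omega_n}(v_n)$ to $v$. If some $y$ were never such a preimage, the first vertex counterclockwise from $\Phi_\Omega(y)$ would be a continuous choice of vertex. This proves the claim.

Since the widths are nonincreasing, we may take $p$ large. Put $n=\lceil4p\log p\rceil$ and $\xi_i=i/(2n)$ for $1\le i\le2n$. Choose $\Omega_i\in K$ such that $v_i=\Phi_{\Omega_i}(e^{\ii\xi_i})$ is a vertex. One of the two sides at $v_i$, call it $S_i$, has as its preimage an arc of length at most $\pi$. For at least $n$ indices this arc leaves $e^{\ii\xi_i}$ in the same direction. Keep $n$ such indices. We assume that the direction is counterclockwise; in the other case, reverse the order of the indices.

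Let $x_i\in S_i$ have distance $\delta=(8\Lambda n)^{-\kappa}$ from $v_i$, and put $y_i=\alpha_{\Omega_i}(x_i)$. By \eqref{eq:Ha}, the argument of $y_i$ lies in $(\xi_i,\xi_i+\frac1{2n})$. The preimage of $S_i$ has arguments in $[\xi_i,1+\pi]$. Hence
\begin{equation}\label{eq:other}
\Phi_{\Omega_i}(y_j)\in\partial\Omega_i\setminus S_i\qquad\text{for }j<i .
\end{equation}
For a side $S$ of $\Omega_i$, let $\lambda_S$ be the affine function that equals, on $\Omega_i$, the distance to the line through $S$. Put $Q_i=\prod_{S\ne S_i}\lambda_S$. Then $\norm{Q_i}_H\le C$ and $Q_i(x_i)\ge c\delta$.

(a) The matrix $A_{ij}=Q_i(\Phi_{\Omega_i}(y_j))$ is triangular by \eqref{eq:other}. Its entries are bounded, and its diagonal entries are at least $c\delta$. Its $i$th row samples the transformed solution on $\Omega_i$ with data $(0,Q_i)$. Thus $A$ is within $Cd_p$ of a matrix of rank at most $p$. Lemma \ref{lem:tri} gives $d_p\ge c\delta\sqrt p/n$, which is the assertion.

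(b) Put $M=\lceil2\kappa^2\rceil+1$ and $u_i=\lambda_{S_i}Q_i^M$. This polynomial vanishes on $\partial\Omega_i$, so it solves \eqref{eq:pde} with the data $(-\Delta u_i,0)$, whose norm is at most $C$. We sample at the interior points $y_j'=(1-\delta^{2\kappa})y_j$ and put $A_{ij}=u_i(\Phi_{\Omega_i}(y_j'))$. By \eqref{eq:Hb} and \eqref{eq:Ha},
\[
|\Phi_{\Omega_i}(y_j')-\Phi_{\Omega_i}(y_j)|\le\Lambda\delta^2,\qquad
\dist(\Phi_{\Omega_i}(y_i'),\partial\Omega_i)\ge c\delta^{2\kappa^2}.
\]
With $\mu=\delta^{M+2\kappa^2}$ it follows that $A_{ii}\ge c\mu$, and that $|A_{ij}|\le C\delta^{2M}\le C\delta\mu$ for $j<i$. Replace the latter entries by zero and apply Lemma \ref{lem:tri}. We obtain $d_p^0+\delta\mu\ge c\mu\sqrt p/n$. Since $\delta\le1/n$, the second term on the left can be absorbed. This proves (b) with $a=\kappa(M+2\kappa^2)+1$.
\end{proof}

The exponent in (a) is attained, and the barrier disappears when the vertices can be labelled.

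\begin{theorem}[upper bounds]\label{thm:upper}
Let $K$ be a compact set of convex $m$-gons, and let $p\ge2$. The systems below do not depend on $p$.
\begin{enumerate}
\item[(a)] If $K$ is labellable, there is a continuous, uniformly bi-Lipschitz system with $E_p\le C\exp(-cp^{1/8})$.
\item[(b)] For each $\kappa\ge1$ there is a continuous system, satisfying \eqref{eq:Ha} and \eqref{eq:Hb} for some $\Lambda$, with $E_p\le Cp^{-\kappa-1/2}(\log p)^C$. For $\kappa=1$ the radial system has this property.
\item[(c)] There is a continuous system, for which \eqref{eq:Ha} is not required, such that $E_p$ decays faster than every power of $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Consequently, some continuous and uniformly bi-H\"older system converges faster than every power of $p$ if and only if $K$ is labellable. The same equivalence holds for zero Dirichlet data. By Lemma \ref{lem:two}, the method of Section \ref{sec:method} has error $O(\exp(-cp^{1/8}))$ on every compact set of convex $m$-gons.

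\begin{remark}
The proof of Theorem \ref{thm:lower} only needs the preimages of the vertices to cover an arc. This also happens when quadrilaterals and pentagons are mixed, as in \cite{xjt}. Fix a convex quadrilateral $P$ in the interior of $B$, and a side with outer normal $e$. For $x$ in the middle third of this side, let $P_{x,t}$ be the pentagon with the additional vertex $x+te$. Suppose that $\Phi$ is continuous on the set consisting of $P$ and the $P_{x,t}$ with $t$ small. Then $\alpha_{P_{x,t}}(x+te)\to\alpha_P(x)$ as $t\to0$. For a small fixed $t$ these preimages therefore cover an arc. Under the same H\"older conditions both lower bounds follow, with constants that now depend on $\Phi$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower}(b) also gives an algebraic lower bound in $L^2(B)$. By \eqref{eq:reg} below and \eqref{eq:Hb}, the transformed solutions are uniformly $1/\kappa$-H\"older. If their width in $L^2(B)$ is $\epsilon$, then averaging over discs of radius $r$, intersected with $B$, gives $d_p^0\le C(r^{1/\kappa}+\epsilon/r)$ for all $0<r<1$. Hence $\epsilon\ge c(d_p^0)^{\kappa+1}$.
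\end{remark}

\subsection{Polar regions with smooth boundary}

By Theorem \ref{thm:upper}(c), sufficiently degenerate homeomorphisms can hide finitely many moving corners. We now construct a loop on which no homeomorphisms escape an algebraic lower bound.

Fix an integer $s\ge1$ and a small $\delta>0$. Let $\psi$ be smooth and supported in $(-1,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Put $\eta_l=\pi2^{-l}$. Let $X_{l,i}$, for $l\ge2$ and $0\le i<2^l$, be independent and uniform on $[-1,1]$, and extend them to $i\in\Z$ with period $2^l$. Define
\begin{equation}\label{eq:b}
b(\theta)=1+\delta\sum_{l\ge2}l^{-2}\eta_l^s\sum_{i\in\Z}X_{l,i}\,\psi(\theta/\eta_l-i),\qquad\Gamma(\theta)=b(\theta)e^{\ii\theta}.
\end{equation}
Then $b$ is $\pi$-periodic and $\norm{b-1}_{C^s}\le C\delta$. A \emph{cell} of level $l$ is an interval $[\nu\eta_l,(\nu+1)\eta_l)\subset[0,1]$ with $\nu\in\Z$. The next lemma says that a matrix of low rank with entries near the curve $\Gamma$ visits few places on it.

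\begin{lemma}\label{lem:cells}
There is an integer $C_0\ge2$ such that, almost surely, the following holds for all large $l$ and all $1\le p\le k\le2^l$. Let $(\theta_{ij})$ be a real $k\times k$ matrix, and suppose that $(\Gamma(\theta_{ij}))$ is within $\epsilon_l:=\eta_l^sl^{-3}$ of a complex matrix of rank at most $p$. Then at most $C_0kpl$ cells of level $l$ contain an entry $\theta_{ij}$.
\end{lemma}

\begin{proof}
Fix $l,p,k$ and write $\eta=\eta_l$, $\epsilon=\epsilon_l$. A matrix of rank at most $p$ with entries of modulus at most $3$ is the product of a $k\times p$ matrix with orthonormal columns and a $p\times k$ matrix with entries of modulus at most $3\sqrt k$. Round both factors to precision $\epsilon/(10k^2)$. This gives a deterministic $\epsilon$-net $\mathcal Z$ for all such matrices, with $|\mathcal Z|\le e^{C_1kpl}$ and $C_1$ depending only on $s$.

Suppose that $(\theta_{ij})$ violates the assertion. Then some $Z\in\mathcal Z$ is within $2\epsilon$ of $(\Gamma(\theta_{ij}))$. For large $l$, the argument of $Z_{ij}$ is within $C\epsilon<\eta/2$ of $\theta_{ij}$ modulo $2\pi$, and every entry $z$ of $Z$ satisfies
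\begin{equation}\label{eq:near}
\big||z|-b(\arg z)\big|\le C\epsilon .
\end{equation}
By taking every fifth occupied cell, we find $Q\ge C_0kpl/5$ entries of $Z$ whose arguments lie in $[-\frac12,\frac32]$ and are at least $3\eta$ apart.

Having such entries is a property of $Z$ alone. For each $Z\in\mathcal Z$ with this property, fix such entries $z_1,\dots,z_Q$ independently of $b$. Let $i_r$ be an integer nearest to $\arg z_r/\eta$. The variable $X_{l,i_r}$ enters $b(\arg z_r)$ with coefficient $\delta l^{-2}\eta^s$. It does not enter $b(\arg z_{r'})$ for $r'\ne r$, since the arguments are $3\eta$ apart also modulo $\pi$. Condition on all the other variables. The probability that \eqref{eq:near} holds for $z_1,\dots,z_Q$ is at most $(C/(\delta l))^Q$, which is at most $e^{-Q}$ for large $l$.

Take $C_0\ge5(C_1+3)$. A union bound over $Z$, $p$ and $k$ shows that the assertion fails at level $l$ with probability at most $4^le^{-3l}$. The Borel--Cantelli lemma completes the proof.
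\end{proof}

\begin{theorem}[arbitrary homeomorphisms]\label{thm:smooth}
For every integer $s\ge1$ there is a set $K$ of polar regions with $C^s$ boundary, homeomorphic to a circle, with the following properties. The regions have no rotational symmetry, and they are convex if $s\ge2$.
\begin{enumerate}
\item[(a)] The set $K$ is the union of two closed arcs. Each arc carries a continuous, uniformly bi-Lipschitz system with $E_p\le C\exp(-c\sqrt p)$.
\item[(b)] There is a $p_0$ such that $d_p(K,\Phi)\ge p^{-4s}$ for all $p\ge p_0$ and all continuous systems $\Phi$ on $K$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:cont}, part (b) covers every deformation system for which $\hG$ is continuous.

\begin{proof}
\emph{Step 1: the loop.} The variable $X_{2,0}$ enters $\int_0^\pi b(\theta)\cos2\theta\,d\theta$ with a positive coefficient. Almost surely this integral is nonzero, and then the least period of $b$ is $\pi$. Fix such a $b$ for which Lemma \ref{lem:cells} holds, and let $\Omega_*$ be the region bounded by $\Gamma$. Put
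\[
\chi(z)=\frac z2+\frac{z^2}{200},\qquad\Omega_\tau=\chi(e^{\ii\tau}\Omega_*),\qquad K=\{\Omega_\tau:\tau\in\R\}.
\]
The map $\chi$ is univalent for $|z|<50$, and $\chi(\partial B)$ has positive curvature. The curves $\partial\Omega_\tau$ are within $C\delta$ of $\chi(\partial B)$ in $C^s$. For small $\delta$ the $\Omega_\tau$ are therefore polar regions in $B$, continuous in $\tau$, and convex if $s\ge2$. Moreover, $\Omega_\tau=\Omega_{\tau'}$ exactly when $\tau-\tau'\in\pi\Z$.

The region $\chi(B)$ has no rotational symmetry. Indeed, a symmetry $R$ satisfies $R\circ\chi=\chi\circ M$ for a M\"obius automorphism $M$ of the disc. The left side is a polynomial, so $M(z)=e^{\ii\phi}z$. Comparing coefficients gives $e^{\ii\phi}=e^{2\ii\phi}$, and hence $R=\mathrm{id}$. Every nontrivial rotation has a power with angle in $[2\pi/3,4\pi/3]$. By compactness, no $\Omega_\tau$ has a rotational symmetry once $\delta$ is small enough, uniformly in the $X_{l,i}$.

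\emph{Step 2: proof of (a).} On each of the arcs $0\le\tau\le\pi/2$ and $\pi/2\le\tau\le\pi$, the parameter $\tau$ is a continuous function of the region. Use $\Phi_{\Omega_\tau}=\chi(e^{\ii\tau}\Phi_*)$, where $\Phi_*$ is the radial map of $\Omega_*$. Identify functions on $B$ with functions on $\overline\Omega_*$ through $\Phi_*$. By conformal invariance, $v=\hG(\Omega_\tau,F,G)$ solves
\[
-\Delta v=|\chi'(e^{\ii\tau}z)|^2F\quad\text{in }\Omega_*,\qquad v=G\quad\text{on }\partial\Omega_* .
\]
The weight is a real polynomial of degree two. Thus $\hG(\Omega_\tau,\cdot)$ is a combination of at most seven fixed bounded operators, with coefficients continuous in $\tau$.

By \eqref{eq:taylor}, the transformed data are within $C2^{-D/2}$ of the space of pairs of polynomials of degree at most $2D$. This space has dimension at most $CD^2$. By Auerbach's lemma, it is the range of a projection $\Pi$ of norm at most $CD^2$. Then $\hG(\Omega_\tau,\Pi(F,G))$ is a MIONet of rank at most $CD^2$ with error at most $CD^22^{-D/2}$. This proves (a).

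\emph{Step 3: the boundary must slide.} Let $\Phi$ be a continuous system on $K$. Since $\Gamma:\R\to\partial\Omega_*$ is a covering map, there is a continuous $h:\R^2\to\R$ with
\begin{equation}\label{eq:h}
\Gamma(h(\tau,\xi))=e^{-\ii\tau}\chi^{-1}\big(\Phi_{\Omega_\tau}(e^{\ii\xi})\big).
\end{equation}
Each $h(\tau,\cdot)$ is an increasing homeomorphism of $\R$. Replacing $\tau$ by $\tau+\pi$ changes the sign of the right side. Hence $h(\tau+\pi,0)-h(\tau,0)$ is a constant odd multiple of $\pi$, and $h(\cdot,0)$ takes every real value.

For large $p$ put
\[
n=\lceil4p\log p\rceil,\quad l=\lceil\tfrac{15}4\log_2p\rceil,\quad\eta=\eta_l,\quad q=2C_0pl,\quad k=2nq,\quad w=\Big\lfloor\frac1{k\eta}\Big\rfloor .
\]
Then $p\le k\le2^l$, $w\ge4q$ and $p^{-4s}=o(\epsilon_l)$. No constant below depends on $\Phi$.

Suppose that $d_p(K,\Phi)<p^{-4s}$. The function $\chi^{-1}(z)=\sqrt{2500+200z}-50$ is holomorphic for $|z|<12.5$. The real and imaginary parts of $z^j$ have norm at most $4^j$ in $H$. Hence the real and imaginary parts of $\chi^{-1}$ belong to $H$, and they solve \eqref{eq:pde} with $f=0$. By \eqref{eq:h}, there is a complex vector space $V$ of functions on $\R$ such that
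\begin{equation}\label{eq:V}
\dim V\le p,\qquad\dist\big(\Gamma\circ h(\tau,\cdot),V\big)\le\epsilon_l\quad\text{for every }\tau .
\end{equation}
Choose $\tau_1,\dots,\tau_k$ so that the functions $h_j=h(\tau_j,\cdot)$ satisfy $h_j(0)=(j-1)w\eta$. We regard the $h_j(\xi)$ as $k$ points that move forward as $\xi$ increases. Each starts at the beginning of its own block of $w$ cells.

\emph{Step 4: the points cannot often move together.} For $\xi\ge0$ define the counters
\[
N_j(\xi)=\min\Big\{w,\Big\lfloor\frac{h_j(\xi)-h_j(0)}\eta\Big\rfloor\Big\}.
\]
They are right-continuous and increase from $0$ to $w$. Put $\xi_0=0$. Let $\xi_i$ be the least $\xi>\xi_{i-1}$ at which at least $q$ counters exceed their values at $\xi_{i-1}$. This construction stops at some $\xi_T$, and we put $\xi_{T+1}=\infty$ and $N_j(\infty)=w$. For $1\le i\le T+1$, we say that $j$ \emph{advances in round $i$} if $N_j(\xi_i)>N_j(\xi_{i-1})$. By construction,
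\begin{equation}\label{eq:few}
\text{fewer than $q$ counters change on any closed subinterval of }[\xi_{i-1},\xi_i).
\end{equation}

Let $R$ be the total number of advances in the first $T'=\min(T,k)$ rounds. Then $R\ge qT'$. An advance with $N_j(\xi_i)<w$ places $h_j(\xi_i)$ in the cell with index $(j-1)w+N_j(\xi_i)$, and these cells are all different. Each $j$ has at most one other advance. By \eqref{eq:V}, Lemma \ref{lem:cells} applies to the matrix $(h_j(\xi_i))$ with $i\le T'$, completed to a square matrix by copies of the row $(h_j(0))$. It gives
\[
qT'\le R\le k+C_0kpl<kq .
\]
Thus $T'=T<k$. Fewer than $k/2$ indices advance in $2q$ or more of the first $T$ rounds. Consequently, more than $k/2$ indices advance in at most $2q$ rounds in all. We call these indices \emph{good}.

\emph{Step 5: separate moves give a triangular matrix.} For each good $j$, choose a round $i(j)$ in which $N_j$ increases by at least $w/(2q)$. In this round $h_j$ increases by more than
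\[
\Big(\frac w{2q}-1\Big)\eta\ \ge\ a:=\frac{w\eta}{4q}\ \ge\ \eta .
\]
So there is a closed interval $I_j\subset[\xi_{i(j)-1},\xi_{i(j)})$, starting at $\xi_{i(j)-1}$, over which $h_j$ increases by exactly $a$. The counter $N_j$ changes on $I_j$.

Select a remaining good index $j$ with the smallest $i(j)$, discard all indices whose counters change on $I_j$, and repeat. By \eqref{eq:few}, each step discards fewer than $q$ indices. We can therefore select $n=k/(2q)$ distinct indices $j_1,\dots,j_n$. If $r'>r$, then $N_{j_{r'}}$ is constant on $I_{j_r}$. Its value there is less than $w$, because $j_{r'}$ still advances in the round $i(j_{r'})\ge i(j_r)$. Hence $h_{j_{r'}}$ varies by less than $\eta$ on $I_{j_r}$.

Let $A_{rr'}$ be the increment of $\Gamma\circ h_{j_{r'}}$ over $I_{j_r}$. We have shown that
\[
|A_{rr}|\ge ca,\qquad|A_{rr'}|\le C\eta\quad(r'>r),
\]
and all entries have modulus at most $4$. By \eqref{eq:V}, the matrix $A$ is within $2\epsilon_l\le2\eta$ of a matrix of rank at most $p$. Also $a\asymp(kq)^{-1}\asymp n^{-3}$. Replace the entries above the diagonal by zero and apply Lemma \ref{lem:tri}. We obtain
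\[
\eta\ge c\,a\sqrt p/n\ge c\,p^{-7/2}(\log p)^{-4}.
\]
For large $p$ this contradicts $\eta\le\pi p^{-15/4}$, and (b) follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied how far the method of \cite{xjt} can be improved by changing its deformation while keeping it continuous in the region. On compact families of convex $m$-gons with no continuous labelling, and with analytic source terms and Dirichlet data, the radial map is already optimal among uniformly Lipschitz deformations, up to logarithms. Faster rates require less regular maps onto the disc, and we have determined the exponent of this trade-off. On a suitable loop of $C^s$ regions, even arbitrary homeomorphisms converge at best algebraically. In both settings a second network reduces the required rank from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$.

The exponents in Theorems \ref{thm:lower}(b) and \ref{thm:smooth}(b) are not claimed to be optimal, and the proof of the latter uses nonzero Dirichlet data. Our upper bounds count the terms of the MIONet and do not bound the size or the training cost of its component networks. Our lower bounds concern a linear trunk on the reference disc. They do not cover nonlinear decoders, or the extension-based variant in \cite{xjt2}.

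\appendix
\section*{Appendix}
\section{Upper bounds for polygonal regions}\label{app}

We prove Theorem \ref{thm:upper}. The tools are geometric meshes from $hp$ approximation \cite{schwab} and the classical reduction of widths to finite-dimensional balls \cite[Chapter 14]{lgm}. All constants are uniform in $\Omega\in K$ and $(f,g)\in\mathcal A$, and $D\ge2$ is an integer.

\paragraph{Regularity.}
Let $r(x)$ be the distance from $x$ to the vertices of $\Omega$. We claim that
\begin{equation}\label{eq:reg}
|\partial^\nu u(x)|\le C^{|\nu|}|\nu|!\,r(x)^{1-|\nu|}\qquad(|\nu|\ge1,\ x\in\overline\Omega,\ r(x)>0).
\end{equation}
The function $w_\Omega=u-g$ vanishes on $\partial\Omega$ and has a bounded Laplacian. Comparison with $C\lambda_S(2-\lambda_S)$, for each side $S$, gives
\begin{equation}\label{eq:barrier}
|w_\Omega(x)|\le C\dist(x,\partial\Omega).
\end{equation}
We use the following local estimate \cite{mn}. Let $-\Delta w=\tilde f$ in the unit disc, or in the unit half-disc with $w=0$ on the diameter. If $|w|\le M$ and $|\partial^\nu\tilde f|\le M^{|\nu|+1}|\nu|!$, then $|\partial^\nu w|\le C_M^{|\nu|+1}|\nu|!$ on the concentric disc or half-disc of radius $1/2$.

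For small $c$, the disc of radius $cr(x)$ about $x$ meets at most one side. Hence $x$ lies in the inner half of a disc or half-disc of this kind with radius comparable to $r(x)$. On it, $|w_\Omega|\le Cr(x)$ by \eqref{eq:barrier}. Rescaling and using \eqref{eq:taylor} proves \eqref{eq:reg}.

\paragraph{From widths to MIONets.}
Let $\Phi$ be a continuous system whose maps $\Phi_\Omega$ are uniformly Lipschitz. We show that, for some integer $C_2$,
\begin{equation}\label{eq:transfer}
E_{C_2nD^4}(K,\Phi)\le C\big(D\,d_n(K,\Phi)+2^{-D/2}\big).
\end{equation}
Let $T_\Omega:H\times H\to C(B)$ map $(f,g)$ to $u\circ\Phi_\Omega$. This operator is continuous in $\Omega$ in the operator norm. To see this, extend $w_\Omega$ by zero. The extensions are uniformly Lipschitz by \eqref{eq:reg}. Outside $\Omega\cap\Omega'$, convexity and \eqref{eq:barrier} bound $|w_\Omega-w_{\Omega'}|$ by a constant times the Hausdorff distance of the two polygons. Inside, the difference is harmonic and obeys the same bound.

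Let $\epsilon>d_n$, and let $V=\operatorname{span}(t_1,\dots,t_n)$ approximate all transformed solutions within $\epsilon$. Fix $\Omega$. The normalized monomials in each component form an orthonormal basis of $H\times H$, and $O(D^2)$ of them have degree at most $D$. Send these to the approximations in $V$ of their images under $T_\Omega$, and send the others to zero. By \eqref{eq:max} and \eqref{eq:taylor}, this defines a linear map $A:H\times H\to V$ with $\norm{T_\Omega-A}\le C(D\epsilon+2^{-D/2})$.

Let $\ell_1,\dots,\ell_q$ evaluate $F$ on a fixed $c_1D^{-2}$-net of $B$ and $G$ on a fixed $c_1D^{-2}$-net of $\partial B$, where $q\le C_2D^4$. The images of these points form $Cc_1D^{-2}$-nets of $\overline\Omega$ and of each side. Markov's inequality \cite{wil} states that $\norm{\nabla P}_\infty\le CD^2\norm P_\infty$ for polynomials of degree $D$ on a convex body, with $C$ depending only on its width. We apply it on $\overline\Omega$ and, in one variable, on each side. For small $c_1$, the maximum of $|P|$ on each of these sets is at most twice its maximum on the net.

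Let $Z\subset H\times H$ be the closed subspace of data $z$ with $\ell_i(z\circ\Phi_\Omega)=0$ for all $i$. Applying the last bound to the Taylor polynomials of $z$, and then \eqref{eq:max}, gives $\norm{T_\Omega z}\le C2^{-D/2}\norm z$ on $Z$. If $\Pi$ is the orthogonal projection onto $Z^\perp$, then
\[
\norm{T_\Omega-A\Pi}\le\norm{T_\Omega(I-\Pi)}+\norm{T_\Omega-A}\le C(D\epsilon+2^{-D/2}).
\]
Since $A\Pi$ vanishes on $Z$, we can write $A\Pi z=\sum_{i,j}c_{ij}\,\ell_i(z\circ\Phi_\Omega)\,t_j$. By continuity, the same coefficients give at most twice this error bound in a neighbourhood of $\Omega$. A finite partition of unity on $K$ produces continuous coefficients $c_{ij}(\Omega)$. This proves \eqref{eq:transfer}.

\paragraph{Reduction to the circle.}
All our systems have the form
\[
\Phi_\Omega(\rho e^{\ii\xi})=c_\Omega+\rho\,(\Gamma_\Omega(\xi)-c_\Omega),
\]
where $\Gamma_\Omega$ is a uniformly Lipschitz parametrization of $\partial\Omega$. Put $v(\rho,\xi)=u(\Phi_\Omega(\rho e^{\ii\xi}))$. At the point $\Phi_\Omega(\rho e^{\ii\xi})$ we have $r\ge c(1-\rho)$ by convexity, and also $r\ge r(\Gamma_\Omega(\xi))-2(1-\rho)$. Hence
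\begin{equation}\label{eq:r}
r(\Phi_\Omega(\rho e^{\ii\xi}))\ge c\max\{1-\rho,\ r(\Gamma_\Omega(\xi))\}.
\end{equation}
In particular, $|\partial_\rho^kv|\le C^kk!(1-\rho)^{1-k}$ for $k\ge1$.

Interpolate in $\rho$ with degree $D$ at the Chebyshev--Lobatto points of each interval $[1-2^{-i},1-2^{-i-1}]$, $0\le i<D$, and linearly on $[1-2^{-D},1]$. After rescaling any of the first $D$ intervals to $[-1,1]$, the function extends boundedly and holomorphically to a fixed neighbourhood. On the last interval it is Lipschitz. The interpolation therefore has error at most $Ce^{-cD}$. It has $O(D^2)$ nodes and norm at most $CD$.

Suppose that a space $W$ of continuous periodic functions approximates every $v(\rho,\cdot)$ within $\epsilon$. Use this approximation at each node $\rho>0$, and keep the constant $v(0,\cdot)$ at the node $0$. The resulting functions are continuous on $B$, so
\begin{equation}\label{eq:circle}
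d_N(K,\Phi)\le C(D\epsilon+e^{-cD})\qquad\text{for some }N\le CD^2\dim W .
\end{equation}

\paragraph{Proof of (a).}
Number the sides counterclockwise from the continuously chosen vertex. Let $\Gamma_\Omega$ map $[2\pi j/m,2\pi(j+1)/m]$ affinely onto the $j$th side. The system is continuous and uniformly bi-Lipschitz. With $\Xi=\frac{2\pi}m\Z$, the bounds \eqref{eq:reg} and \eqref{eq:r} give $|\partial_\xi^kv|\le C^kk!\dist(\xi,\Xi)^{1-k}$. Apply the same interpolation on each half of each interval. This gives a space $W$ of dimension $O(D^2)$ with $\epsilon\le Ce^{-cD}$. By \eqref{eq:circle} and \eqref{eq:transfer}, rank $O(D^8)$ suffices for the error $Ce^{-cD}$.

\paragraph{Proof of (b).}
Now let $\Xi=\{\xi_j\}_{j\in\Z}$ be the set of polar angles of the vertices, which depends on $\Omega$. For $\xi\in[\xi_j,\xi_{j+1}]$, let $\Gamma_\Omega(\xi)$ be the boundary point with polar angle
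\[
\xi_j+(\xi_{j+1}-\xi_j)\,\omega\Big(\frac{\xi-\xi_j}{\xi_{j+1}-\xi_j}\Big),\qquad
\omega(t)=\frac{t^\kappa}{t^\kappa+(1-t)^\kappa}.
\]
This definition uses no labels, so the system is continuous. For $\kappa=1$ it is the radial system. Since $\omega'(t)\asymp\min(t,1-t)^{\kappa-1}$, the maps $\Phi_\Omega$ are uniformly Lipschitz and \eqref{eq:Ha} holds. Moreover, $r(\Gamma_\Omega(\xi))\asymp\dist(\xi,\Xi)^\kappa$ and $|\Gamma_\Omega^{(k)}(\xi)|\le C_k\dist(\xi,\Xi)^{\kappa-k}$ for $k\ge1$. The chain rule, \eqref{eq:reg} and \eqref{eq:r} yield
\begin{equation}\label{eq:ang}
|\partial_\xi^kv|\le C_k\dist(\xi,\Xi)^{\kappa-k}\qquad(k\ge1,\ \xi\notin\Xi).
\end{equation}

Fix $\rho$ and an integer $k_0>\kappa+1$. Let $J_l$ be continuous piecewise polynomial interpolation of degree $k_0-1$, at equispaced nodes, on $2^l$ intervals of length $h=2\pi2^{-l}$. On an interval within distance $h$ of $\Xi$, the case $k=1$ of \eqref{eq:ang} gives $|v-J_lv|\le Ch^\kappa$. On an interval at distance at least $jh$, with $j\ge1$, the case $k=k_0$ gives $|v-J_lv|\le Ch^\kappa j^{\kappa-k_0}$. These bounds are summable over the intervals. Hence the vector of nodal values of $(J_{l+1}-J_l)v$ has $\ell^1$ norm at most $C2^{-l\kappa}$.

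Kashin's estimate for octahedra \cite{kashin,lgm} states that, for $N\ge2$, there is a subspace of $\R^N$ of dimension at most $n$ whose $\ell^\infty$ distance from every $x$ is at most $C\sqrt{(\log N)/n}\,\norm x_1$. Take $n=2^{l_0}$. Let $W$ be the sum of the range of $J_{l_0}$ and of one such subspace in the range of each $J_{l+1}$, $l_0\le l<2l_0$. Then $\dim W\le Cn\log n$, and
\[
\epsilon\le C\sum_{l=l_0}^{2l_0-1}2^{-l\kappa}\sqrt{\frac{\log n}n}+Cn^{-2\kappa}\le Cn^{-\kappa-1/2}\sqrt{\log n}.
\]
Taking $D$ to be a large multiple of $\log n$ in \eqref{eq:circle} and \eqref{eq:transfer} proves (b).

\paragraph{Proof of (c).}
In the definition of $\omega$, replace $t^\kappa$ and $(1-t)^\kappa$ by $e^{-1/t}$ and $e^{-1/(1-t)}$. The maps $\Phi_\Omega$ remain uniformly Lipschitz. Let $t$ denote the argument of $\omega$. For $t\le1/2$ we have $r(\Gamma_\Omega)\asymp e^{-1/t}$ and $|\Gamma_\Omega^{(k)}|\le C_ke^{-1/t}t^{-2k}$. The chain rule gives $|\partial_\xi^kv|\le C_ke^{-1/t}t^{-2k}$, and the case $t\ge1/2$ is symmetric. This one system therefore satisfies \eqref{eq:ang} for every $\kappa$, and the rest of the proof of (b) applies for every $\kappa$. \qed

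\begin{thebibliography}{99}
\bibitem{dls} N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024, arXiv:2402.16077.
\bibitem{hs} H. Harbrecht and C. Schwab. Neural shape operator surrogates -- expression rate bounds. arXiv:2604.18012, 2026.
\bibitem{mionet} P. Jin, S. Meng, and L. Lu. MIONet: Learning multiple-input operators via tensor product. \emph{SIAM J. Sci. Comput.}, 44, 2022.
\bibitem{kashin} B. S. Kashin. On the diameters of octahedra. \emph{Uspekhi Mat. Nauk}, 30(4), 1975.
\bibitem{lmk} S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6, 2022.
\bibitem{geofno} Z. Li, D. Z. Huang, B. Liu, and A. Anandkumar. Fourier neural operator with learned deformations for PDEs on general geometries. arXiv:2207.05209, 2022.
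\bibitem{lokam} S. V. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{lgm} G. G. Lorentz, M. von Golitschek, and Y. Makovoz. \emph{Constructive Approximation: Advanced Problems}. Springer, 1996.
\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.
\bibitem{ms} C. Marcati and C. Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552, 2024.
\bibitem{mn} C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10, 1957.
\bibitem{or} M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. \emph{Proceedings of ALGORITMY}, 2016.
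\bibitem{pom} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{rw} D. Rim and G. Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391, 2023.
\bibitem{schwab} C. Schwab. \emph{$p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.
\bibitem{taddei} T. Taddei. A registration method for model order reduction: data compression and geometry reduction. arXiv:1906.11008, 2019.
\bibitem{wil} D. R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11, 1974.
\bibitem{xjt} S. Xiao, P. Jin, and Y. Tang. Learning solution operators of PDEs defined on varying domains via MIONet. arXiv:2402.15097, 2024.
\bibitem{xjt2} S. Xiao, P. Jin, and Y. Tang. A deformation-based framework for learning solution mappings of PDEs defined on varying domains. arXiv:2412.01379, 2024.
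\bibitem{dimon} M. Yin et al. DIMON: Learning solution operators of partial differential equations on a diffeomorphic family of domains. arXiv:2402.07250, 2024.
\end{thebibliography}

\end{document}
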